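# Five Channels Remove the Spurious Local Minima of Multi-distance Support Matrix Machines with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-distance support matrix machine (MDSMM) of Ye and Han is trained by a non-convex program, and its authors left open how to get past local solutions. We let the classifier be a sum of $r$ copies of the model, called channels, and determine how large $r$ must be. With weight decay and $r\ge5$, every local minimizer is global, for all matrix sizes, all samples and all convex losses. The same holds for the original product penalty at every local minimizer with a nonzero coefficient matrix. Four channels do not suffice, already for $5\times5$ matrices.

We then treat all bilinear multi-distances whose Gram matrices commute. This class includes two-layer linear networks with stride-one circular convolutions and one input channel. With weight decay, a nonnegative convex loss and $r\ge5$, every local minimum is within a factor $\sqrt{r/(r-4)}$ of the optimum over all widths. This factor is best possible for the class, and no finite factor exists for $r\le4$. Under an entrywise nonnegativity condition on the multi-distance, six channels give exact optimality and five do not. Finally, for the MDSMM with five channels, weight decay and logistic loss, alternating minimization converges to a global minimizer from almost every start, provided the class means differ in every entry.

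**Keywords:** Multi-distance support matrix machine · Local minima · Overparametrization · Alternating minimization

## 1 Introduction

Images and multichannel signals come as matrices, and many classifiers have been designed to use this shape. Wolf et al. (2007) bounded the rank of the coefficient matrix, and Luo et al. (2015) penalized its nuclear norm. Ye and Han (2018) took a different route. Their MDSMM compares each row and each column of the input with the corresponding part of a regression matrix, and learns a weight for each comparison. The model is bilinear and is trained by alternating between two support vector machines. They close by observing that only local solutions are obtained, and they ask for a better treatment of the program or for other multi-distances.

A standard remedy for non-convexity in bilinear models is to add channels (Burer and Monteiro 2003). The known guarantees of exact optimality for arbitrary data need a number of channels that grows with the dimension or with the number of constraints. For the MDSMM on $m\times n$ matrices, the general argument asks for about $m+n$ channels.

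We show that an absolute constant is enough, and we find the constant. The results cover a large family of multi-distances, defined in Sect. 2.3. With weight decay and a nonnegative convex loss, the worst ratio of a local minimum to the optimum over all widths is as follows.

| Multi-distance | $r\le4$ | $r=5$ | $r\ge6$ |
|---|---|---|---|
| Rows and columns (MDSMM) | $>1$ | $1$ | $1$ |
| Commutative and nonnegative | $\infty$ | in $(1,\sqrt5\,]$ | $1$ |
| Commutative | $\infty$ | $\sqrt5$ | $\sqrt{r/(r-4)}$ |

The upper bounds assume nothing about the data and no smoothness of the loss, so they apply to the hinge loss and to hard margins. In the first two rows, extra channels do not enlarge the norm-bounded hypothesis classes, and a solution can be converted to one with a single channel. We also prove that alternating minimization attains these bounds from almost every start, for analytic losses under a nondegeneracy condition.

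The number four has a simple origin. Eliminating the regression matrices leaves an energy made of inverse squared lengths of vectors in $\mathbb R^r$. Away from the origin, $\|s\|^{-2}$ is harmonic on $\mathbb R^4$ and strictly superharmonic in higher dimensions.

Sect. 2 sets up the model and reviews earlier work. Sect. 3 gives the optimality bounds, and Sect. 4 shows that they are sharp. Sect. 5 lists what remains open. The proof of Theorem 1 is in the Appendix.

## 2 Description

We fix notation, recall the MDSMM and the relevant literature, and then define the model with several channels.

### 2.1 Notations

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product of vectors, and the Frobenius norm and inner product of matrices. Standard basis vectors are $e_i$. We write $A\succeq0$ if $A$ is symmetric positive semidefinite. We set $0/0=0$, and $t/0=+\infty$ for $t>0$. With this convention $(s,t)\mapsto s^2/t$ is convex and lower semicontinuous on $\mathbb R\times[0,\infty)$. Local minimizers need not be strict, but they must have finite value.

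### 2.2 Problem Formulation and Related Works

Inputs are vectors $x\in\mathbb R^d$, with $d=mn$ for matrix data. A *multi-distance* is a bilinear map $D:\mathbb R^d\times\mathbb R^q\to\mathbb R^p$. A weight $w\in\mathbb R^p$, a regression parameter $z\in\mathbb R^q$ and an offset $b$ give the decision function
$$w^\top D(x,z)+b=\langle B(w)z,x\rangle+b .$$
This identity defines a $d\times q$ matrix $B(w)$ that is linear in $w$. In the MDSMM, $p=m+n$, the parameter $z$ is an $m\times n$ matrix, and
$$(B(w)z)_{ij}=(w_i+w_{m+j})z_{ij}.\tag{1}$$
Ye and Han (2018) solve
$$\min_{w,z,b}\ L(B(w)z,b)+\tfrac12\|w\|^2\|z\|^2,\tag{2}$$
where $L(\theta,b)=C\sum_{l=1}^N[1-y_l(\langle\theta,x_l\rangle+b)]_+$ is the hinge loss of a sample with labels $y_l=\pm1$. Below, a *loss* is any convex function $L:\mathbb R^d\times\mathbb R\to\mathbb R\cup\{+\infty\}$.

For factorized problems with smooth losses, a rank-deficient local minimizer is global (Bach et al. 2008; see also Haeffele and Vidal 2017). In our setting, rank deficiency is automatic with more than $p$ channels. For smooth semidefinite programs with generic costs, Boumal et al. (2020) reduced the width to the order of the square root of the number of constraints. In the worst case, a width linear in the dimension can be necessary (O'Carroll et al. 2022). Much smaller widths suffice under isometry-type or statistical assumptions on the measurements (McRae 2025; McRae and Zhang 2026). For linear convolutional networks, Jagadeesan et al. (2022) described the least weight norm needed to realize a predictor by a semidefinite program.

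The closest results at constant width concern products of spheres. For linear semidefinite objectives, Mei et al. (2017) showed that local optima of rank $r$ are within $O(1/r)$ of the optimum, relative to the range of the objective. Markdahl et al. (2018) proved that attractive pair interactions on a connected graph synchronize unit vectors, under a differential inequality on the pair potential. Their condition covers increasing convex functions of the inner product when $r\ge3$; see also McRae and Boumal (2024) and Criscitiello et al. (2024).

We borrow the test directions of these synchronization papers. For two-body terms and vectors of fixed length, our second variation is of their type. Here the vectors have free lengths and may vanish, the interactions are singular and may involve any number of vectors, and the interaction strengths are themselves optimized against a nonsmooth loss.

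### 2.3 MDSMM with Several Channels

Let $U=[w_1,\dots,w_r]\in\mathbb R^{p\times r}$ and $Z=[z_1,\dots,z_r]\in\mathbb R^{q\times r}$. The rows of $U$ are denoted $u_1,\dots,u_p\in\mathbb R^r$. Put
$$\theta(U,Z)=\sum_{k=1}^rB(w_k)z_k,\qquad R(U,Z)=\tfrac12\big(\|U\|^2+\|Z\|^2\big).$$
We study the weight decay objective $J$ and the product objective $P$:
$$J=L(\theta(U,Z),b)+R(U,Z),\qquad P=L(\theta(U,Z),b)+\tfrac12\|U\|^2\|Z\|^2 .$$
For $r=1$, minimizing $P$ is problem (2).

**Definition 1.** A multi-distance is *commutative* if the Gram matrices $B(w)B(w)^\top$, $w\in\mathbb R^p$, commute. Equivalently, in a suitable orthonormal basis of $\mathbb R^d$,
$$B(w)B(w)^\top=\operatorname{diag}(w^\top A_1w,\dots,w^\top A_dw),\qquad A_\alpha\succeq0 .\tag{3}$$
It is *nonnegative* if, in addition, all entries of every $A_\alpha$ are nonnegative. It is *pairwise* if every $A_\alpha$ is a sum of matrices $aa^\top$, where $a$ is nonnegative and has at most two nonzero entries.

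We always work in this basis. We delete the coordinates with $A_\alpha=0$, on which $\theta$ vanishes identically.

Any vectors $a_1,\dots,a_d\in\mathbb R^p$, called *gates*, define a commutative multi-distance by $(B(w)z)_\alpha=\langle a_\alpha,w\rangle z_\alpha$, with $A_\alpha=a_\alpha a_\alpha^\top$. The MDSMM has the gates $e_i+e_{m+j}$ and is pairwise. If rows and columns are replaced by any family of overlapping patches, diagonals or tensor slices, the result is nonnegative. Circular convolution with a filter $w$ of prescribed support is commutative, for signals of any dimension. So is the graph filter $B(w)=\sum_jw_jS^j$ for a symmetric matrix $S$.

Put $\eta_\alpha(U)=\langle U,A_\alpha U\rangle$. By (3), the linear map $Z\mapsto\theta(U,Z)$ composed with its adjoint is $\operatorname{diag}(\eta_\alpha(U))$. Hence $\theta$ lies in its range exactly when $\theta_\alpha=0$ for all $\alpha$ with $\eta_\alpha(U)=0$. The preimage of least norm, denoted $Z(U,\theta)$, has columns $B(w_k)^\top(\theta_\alpha/\eta_\alpha(U))_\alpha$. Its cost $R$ equals
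$$E_\theta(U)=\frac12\|U\|^2+\frac12\sum_\alpha\frac{\theta_\alpha^2}{\eta_\alpha(U)} .\tag{4}$$
Setting $M=UU^\top$, we see that the least cost of $\theta$ over all widths is
$$\Omega(\theta)=\min_{M\succeq0}\ \frac12\operatorname{tr}M+\frac12\sum_\alpha\frac{\theta_\alpha^2}{\langle A_\alpha,M\rangle}.\tag{5}$$
This is a convex penalty of the type studied by Micchelli et al. (2013). The rescaling $(U,Z)\mapsto(sU,Z/s)$ shows that also $\|U\|\|Z\|\ge\Omega(\theta(U,Z))$.

**Definition 2.** Let $\varphi(t)=t$ for $J$, and $\varphi(t)=t^2/2$ for $P$. A point is *$\kappa$-optimal* if its objective value is at most
$$L(\theta',b')+\varphi\big(\kappa\,\Omega(\theta')\big)\qquad\text{for all }\theta',b'.$$

A $1$-optimal point is a global minimizer, even among models of all widths. If $L\ge0$, a $\kappa$-optimal point is within a factor $\kappa$ of the optimum over all widths for $J$, and within a factor $\kappa^2$ for $P$.

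Table 1 gives the alternating scheme of Ye and Han, applied to $J$ and started at random.

**Table 1.** Alternating minimization with $r$ channels.

| Step | Operation |
|---|---|
| Start | Draw $U_0$ from a distribution with a density on $\mathbb R^{p\times r}$, and set $t=0$. |
| 1 | Obtain $Z_t$ by minimizing $J(U_t,Z,b)$ over $(Z,b)$. |
| 2 | Obtain $U_{t+1}$ by minimizing $J(U,Z_t,b)$ over $(U,b)$. |
| 3 | Increase $t$ by one and return to Step 1. |

## 3 Optimality Bounds

Throughout this section the multi-distance is commutative.

The two objectives can be treated together. A local minimizer of $P$ with $\theta\ne0$ can be rescaled so that $\|U\|=\|Z\|$, and it remains a local minimizer. We have $R\ge\|U\|\|Z\|$ everywhere, with equality at the rescaled point. That point is therefore a local minimizer of $L+R^2/2$, with the same value. So it suffices to study local minimizers of $L+\varphi(R)$.

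**Lemma 1.** *Let $(U,Z,b)$ be a local minimizer of $L+\varphi(R)$, and let $\theta=\theta(U,Z)$.*

*(a) $Z=Z(U,\theta)$, and $U$ is a local minimizer of $E_\theta$.*

*(b) Suppose that for every $\theta'$ there are matrices $U_t\to U$, as $t\downarrow0$, such that with $\theta_t=(1-t)\theta+t\theta'$,*
$$E_{\theta_t}(U_t)\le(1-t)E_\theta(U)+t\kappa\,\Omega(\theta')+o(t),\tag{6}$$
*and $\eta_\alpha(U_t)/t^2\to\infty$ whenever $\theta'_\alpha\ne0$. Then $(U,Z,b)$ is $\kappa$-optimal.*

*Proof.* (a) The point minimizes $R$ locally among points with the same $\theta$. For fixed $U$ this is a strictly convex problem in $Z$, so $Z=Z(U,\theta)$. The map $U'\mapsto Z(U',\theta)$ is continuous near $U$, which gives the second claim.

(b) The matrix $Z(U_t,\theta_t)$ is linear in $\theta_t$. The contribution of the coordinates with $\eta_\alpha(U)>0$ tends to $Z$. On the other coordinates $\theta_\alpha=0$, so their contribution has squared norm $\sum t^2\theta_\alpha'^2/\eta_\alpha(U_t)\to0$. Thus $(U_t,Z(U_t,\theta_t),(1-t)b+tb')$ tends to $(U,Z,b)$.

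Let $v$ be the objective value at $(U,Z,b)$, and assume $L(\theta',b')<\infty$. The function $\varphi$ is increasing, convex and locally Lipschitz on $[0,\infty)$. Local minimality, (6) and the convexity of $L$ give
$$v\le(1-t)v+t\big[L(\theta',b')+\varphi(\kappa\Omega(\theta'))\big]+o(t).$$
Divide by $t$ and let $t\to0$. ∎

### 3.1 Optimality Bounds for Nonnegative Multi-distances

**Theorem 1.** *Suppose that the multi-distance is pairwise and $r\ge5$, or that it is nonnegative and $r\ge6$. For every convex loss, all local minimizers of $J$, and all local minimizers of $P$ with $\theta\ne0$, are $1$-optimal.*

*Proof.* See Appendix A. ∎

The main step is a statement about second variations, which we also need in Sect. 3.3. Given $U$ and numbers $\omega_\alpha\ge0$, put $Q=\sum_\alpha\omega_\alpha A_\alpha$ and
$$H(V)=\|V\|^2-\langle V,QV\rangle+4\sum_{\alpha:\,\eta_\alpha(U)>0}\omega_\alpha\frac{\langle U,A_\alpha V\rangle^2}{\eta_\alpha(U)},\qquad V\in\mathbb R^{p\times r}.\tag{7}$$
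If $E_\theta(U)<\infty$ and $\omega_\alpha=\theta_\alpha^2/\eta_\alpha(U)^2$, expanding (4) gives
$$E_\theta(U+tV)=E_\theta(U)+t\langle U-QU,V\rangle+\tfrac12t^2H(V)+O(t^3).\tag{8}$$

**Lemma 2.** *Under the assumptions of Theorem 1 on the multi-distance and on $r$, let $\omega_\alpha\ge0$ be any numbers for which $QU=U$ and $H(V)\ge0$ for all $V$. Whenever $Q_{ij}>0$, the rows $u_i$ and $u_j$ are either both zero or are nonzero with the same direction. Moreover, $Q\preceq I$.*

For a nonnegative multi-distance, replace $U$ by the single column $\ell=(\|u_i\|)_i$. This preserves the norm, and $\ell^\top A_\alpha\ell\ge\eta_\alpha(U)$ for every $\alpha$. Hence $\|Z(\ell,\theta)\|\le\|Z(U,\theta)\|$. So the classifiers attainable under given bounds on $\|U\|$ and $\|Z\|$ do not depend on $r$, and we obtain the following.

**Corollary 1.** *Let $(U,Z,b)$ be a local minimizer of $P$ for the MDSMM with $r\ge5$ and $\theta\ne0$. Then*
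$$w_i=\|u_i\|,\qquad z_{ij}=\frac{\theta_{ij}}{w_i+w_{m+j}},$$
*together with $b$, is a global solution of the original problem (2).*

**Remark 1.** By the same observation, problem (2) for a nonnegative multi-distance can be restricted to $w\ge0$ and $\|w\|=1$. It then becomes convex in the variables $\theta$, $b$ and $(w_i^2)_i$. Theorem 1 concerns the original unconstrained parameters, in which spurious minima persist up to $r=4$.

### 3.2 Optimality Bounds for Commutative Multi-distances

We now drop nonnegativity. For $r\ge5$ put
$$\kappa_r=\sqrt{\frac r{r-4}} .$$

**Theorem 2.** *Suppose that the multi-distance is commutative and $r\ge5$. For every convex loss, all local minimizers of $J$, and all local minimizers of $P$ with $\theta\ne0$, are $\kappa_r$-optimal.*

The proof moves a short way toward a Gaussian sample of the competitor. Such samples are a standard means of rounding semidefinite programs (Luo et al. 2007). We need an inverse moment bound of a kind familiar from James–Stein estimation (cf. Casella and Hwang 1982).

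**Lemma 3.** *Let $\xi$ be standard Gaussian in $\mathbb R^r$, $r\ge5$. If $s\in\mathbb R^r$ and $\tau\ge0$ are not both zero, then*
$$\mathbb E\,\|s+\tau\xi\|^{-2}\le\frac1{\|s\|^2+(r-4)\tau^2}.$$

*Proof.* We may take $\tau=1$. The variable $\|s+\xi\|^2$ is chi-squared with $r+2K$ degrees of freedom, where $K$ is Poisson with mean $\|s\|^2/2$. So the left side equals $\mathbb E(r-2+2K)^{-1}$. The Poisson identity $\|s\|^2\,\mathbb Ef(K)=\mathbb E[2Kf(K-1)]$ gives
$$(r-4+\|s\|^2)\,\mathbb E\frac1{r-2+2K}=\mathbb E\Big[\frac{r-4}{r-2+2K}+\frac{2K}{r-4+2K}\Big]\le1 .\qquad∎$$

*Proof of Theorem 2.* We verify the hypothesis of Lemma 1(b). Let $M$ attain (5) for $\theta'$. Write $\eta_\alpha=\eta_\alpha(U)$ and $\eta'_\alpha=\langle A_\alpha,M\rangle$. Let $\Xi$ be a standard Gaussian $p\times r$ matrix, and put
$$\widetilde U_t=\sqrt{1-t}\,U+\sqrt{\lambda t}\,M^{1/2}\Xi,\qquad\lambda=\frac1{\sqrt{r(r-4)}} .$$
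Then $\lambda r=\kappa_r$ and $\lambda(r-4)=1/\kappa_r$. In particular,
$$\mathbb E\|\widetilde U_t\|^2=(1-t)\|U\|^2+t\kappa_r\operatorname{tr}M.$$

Fix $\alpha$ with $\eta_\alpha+\eta_\alpha'>0$, and write $A_\alpha=\sum_ja_ja_j^\top$. Then $\eta_\alpha(\widetilde U_t)=\sum_jY_j$ with $Y_j=\|\widetilde U_t^\top a_j\|^2$. Put
$$m_j=(1-t)\|U^\top a_j\|^2+t\,a_j^\top Ma_j/\kappa_r .$$
Lemma 3 gives $\mathbb EY_j^{-1}\le1/m_j$ when $m_j>0$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_j m_j\Big)^2\Big/\sum_j Y_j\le\sum_{j:\,m_j>0}m_j^2/Y_j.$$
Taking expectations yields
$$\mathbb E\frac1{\eta_\alpha(\widetilde U_t)}\le\frac1{(1-t)\eta_\alpha+t\eta'_\alpha/\kappa_r}.$$
If $\eta_\alpha+\eta'_\alpha=0$, then $\theta_\alpha=\theta'_\alpha=0$ and the coordinate contributes nothing. The convexity of $s^2/t$ now gives
$$\mathbb E\,E_{\theta_t}(\widetilde U_t)\le(1-t)E_\theta(U)+t\kappa_r\Omega(\theta').\tag{9}$$

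Let $\mathcal A_t$ be the event that $\|\Xi\|\le t^{-1/4}$ and that $\eta_\alpha(M^{1/2}\Xi)\ge t^{1/2}$ for all $\alpha$ with $\theta'_\alpha\ne0$. For such $\alpha$ we have $\eta'_\alpha>0$, so $\eta_\alpha(M^{1/2}\Xi)$ dominates a positive multiple of a $\chi^2_r$ variable. Hence
$$\Pr(\mathcal A_t)=1-O(t^{r/4})=1-o(t).$$

Since $E_{\theta_t}\ge0$, some outcome $U_t$ of $\widetilde U_t$ on $\mathcal A_t$ has energy at most the right side of (9) divided by $\Pr(\mathcal A_t)$. These matrices satisfy (6) and tend to $U$. If $\eta_\alpha>0$, then $\eta_\alpha(U_t)/t^2\to\infty$ by continuity. If $\eta_\alpha=0$ and $\theta'_\alpha\ne0$, then $A_\alpha U=0$, so $\eta_\alpha(U_t)\ge\lambda t^{3/2}$. Lemma 1(b) applies. ∎

Take $L$ to be zero where $y_l(\langle\theta,x_l\rangle+b)\ge1$ for all $l$, and $+\infty$ elsewhere. This gives a hard-margin statement.

**Corollary 2.** *Consider a two-layer linear network with stride-one circular convolutions, one input channel and $r\ge5$ hidden channels. Let a point locally minimize the squared weight norm subject to margin one on a sample. Its squared weight norm is at most $\kappa_r$ times the least one attainable at any width. This holds for every image size, filter support and sample.*

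Commutativity cannot simply be omitted. The model $B(w)z=wz^\top$ does not even represent coefficient matrices of rank greater than $r$.

### 3.3 Optimality Bounds for the Alternating Algorithm

Both steps in Table 1 minimize over $b$. We therefore write $L(\theta)$ for the loss after this minimization, and $J(U,Z)=L(\theta(U,Z))+R(U,Z)$.

**Theorem 3.** *Let the multi-distance be commutative and $r\ge5$. Put $\kappa=1$ under the assumptions of Theorem 1, and $\kappa=\kappa_r$ otherwise. Let $L:\mathbb R^d\to\mathbb R$ be convex.*

*(a) If $L$ is twice continuously differentiable, every critical point of $J$ with positive semidefinite Hessian is $\kappa$-optimal.*

*(b) Suppose that $L$ is real analytic and bounded below, and that no coordinate of $\nabla L(0)$ vanishes in the basis of (3). Then for almost every $U_0$, the iterates of Table 1 converge to a $\kappa$-optimal point.*

*Proof.* (a) Put $g=-\nabla L(\theta)$ and $\omega_\alpha=g_\alpha^2$. Polarizing (3) gives $\langle B(v)^\top g,B(w)^\top g\rangle=v^\top Qw$. The critical point equations therefore read
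$$z_k=B(w_k)^\top g,\qquad QU=U.$$
They imply $\langle g,\theta\rangle=\|Z\|^2=\|U\|^2=R$.

Given $V=[v_1,\dots,v_r]$, put $h_\alpha=2g_\alpha\langle U,A_\alpha V\rangle/\eta_\alpha(U)$. This is $0$ if $\eta_\alpha(U)=0$, because then $A_\alpha U=0$. Let $\dot Z$ have columns
$$\dot z_k=B(v_k)^\top g-B(w_k)^\top h.$$
By (3), the derivative of $\theta_\alpha$ along $(V,\dot Z)$ is $2\langle U,A_\alpha V\rangle g_\alpha-\eta_\alpha(U)h_\alpha=0$. The second derivative of $J$ along this direction is therefore
$$\|V\|^2+\|\dot Z\|^2-2\sum_k\langle B(v_k)^\top g,\dot z_k\rangle=\|V\|^2-\langle V,QV\rangle+\sum_\alpha\eta_\alpha(U)h_\alpha^2=H(V).$$
Thus $H\ge0$.

Under the assumptions of Theorem 1, Lemma 2 gives $Q\preceq I$. In general, sum $H(ve_k^\top)\ge0$ over $k$ and use $\|U^\top A_\alpha v\|^2\le\eta_\alpha(U)\,v^\top A_\alpha v$. This gives $r\|v\|^2\ge(r-4)v^\top Qv$. In both cases $Q\preceq\kappa^2I$.

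If $M$ attains (5) for $\theta'$, then
$$\langle g,\theta'\rangle\le\frac\kappa2\sum_\alpha\frac{\theta_\alpha'^2}{\langle A_\alpha,M\rangle}+\frac1{2\kappa}\langle Q,M\rangle\le\kappa\,\Omega(\theta').$$
By convexity, $L(\theta')+\kappa\Omega(\theta')\ge L(\theta)+\langle g,\theta\rangle=J(U,Z)$.

(b) We show that for almost every start, the iterates converge to a point as in (a). The argument follows the stable manifold approach of Lee et al. (2019) and Li et al. (2019).

Components of the $w_k$ in the subspace $\{w:B(w)=0\}$ enter $J$ only through a separate positive quadratic term. They do not affect the other components of the iterates, and they vanish after one step. For the present claim we may therefore assume that this subspace is zero. Then $Q_0=\sum_\alpha(\partial_\alpha L(0))^2A_\alpha$ is positive definite.

*Convergence.* Both subproblems are $1$-strongly convex. Hence $X_t=(U_t,Z_t)$ satisfies
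$$J(X_t)-J(X_{t+1})\ge\tfrac12\|X_{t+1}-X_t\|^2 .$$
The sequence is bounded, because $L$ is bounded below. Since $\nabla_ZJ(X_{t+1})=0$ and $\nabla_UJ(U_{t+1},Z_t)=0$, there is a constant $K$ with
$$\|\nabla J(X_{t+1})\|\le K\|X_{t+1}-X_t\|.$$
For a real analytic function, a bounded sequence with these two properties converges to a critical point (Attouch et al. 2013, Theorem 2.9).

*Preimages of null sets.* The map $T:U_t\mapsto U_{t+1}$ is analytic by the implicit function theorem. The optimality equations of the two steps give $T(U)=Q_0U+o(\|U\|)$ near zero. So the analytic function $\det DT$ is not identically zero, and $T$ is a local diffeomorphism outside a closed null set. Preimages of null sets under $T$ are therefore null.

*Saddle points.* Consider a critical point $(U_*,Z_*)$ whose Hessian is not positive semidefinite. In terms of the Hessian blocks,
$$DT(U_*)=J_{UU}^{-1}J_{UZ}J_{ZZ}^{-1}J_{ZU}.$$
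This operator is self-adjoint and positive semidefinite in the inner product defined by $J_{UU}$, which we use for the rest of the proof. By the Schur complement criterion it has an eigenvalue above $1$. Split the space orthogonally into $\mathcal E_+$, with eigenvalues at least $1+5\varepsilon$ for some $\varepsilon>0$, and $\mathcal E_-$, with eigenvalues in $[0,1]$. Take a closed ball around $U_*$ on which $T-DT(U_*)$ is $\varepsilon$-Lipschitz.

Suppose two points of the ball have difference $\Delta\ne0$ with $\|\Delta_-\|\le\|\Delta_+\|$. Their images have difference $\Delta'$ with
$$\|\Delta'_+\|\ge(1+3\varepsilon)\|\Delta_+\|,\qquad\|\Delta'_-\|\le(1+2\varepsilon)\|\Delta_+\|.$$
By induction the two orbits cannot both stay in the ball. So the closed set of points whose orbit stays in the ball meets each translate of $\mathcal E_+$ at most once. It is null by Fubini's theorem.

The interiors of countably many such balls cover all these $U_*$. An orbit converging to one of them eventually enters one of the corresponding null sets. The starting points of such orbits thus form a null set. ∎

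**Corollary 3.** *Train the MDSMM by Table 1 with $r\ge5$ and the logistic loss. Suppose that both labels occur and that the two class means differ in every entry. Then the iterates converge almost surely to a global minimizer of $J$.*

*Proof.* The optimal offset is unique and analytic in $\theta$, so $L(\theta)$ is convex, analytic and nonnegative. With class sizes $N_\pm$ and class means $\bar x_\pm$, one computes $\nabla L(0)=-CN_+N_-(\bar x_+-\bar x_-)/N$. Apply Theorem 3(b). ∎

## 4 Examples

In this section we construct samples on which the thresholds above are attained.

**Theorem 4.** *The following hold for the hinge loss, for both $J$ and $P$, at local minimizers with $\theta\ne0$.*

*(a) For each $r\le4$, the MDSMM on $(r+1)\times(r+1)$ matrices can have a local minimizer that is not global.*

*(b) For $r=5$, a nonnegative multi-distance with $p=10$ can have a local minimizer that is not global.*

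*(c) For $r\ge5$ and $1\le\kappa<\kappa_r$, a commutative multi-distance can have a local minimizer that is not $\kappa$-optimal. For $r\le4$ this is so for every finite $\kappa\ge1$, even with a nonnegative multi-distance.*

The next lemma reduces the theorem to a study of the energy (4).

**Lemma 4.** *Let $\theta\ne0$, and let $U$ be a local minimizer of $E_\theta$. There is a sample with $L(\theta,0)=0$ such that, for large $C$, the point $(U,Z(U,\theta),0)$ is a local minimizer of both $J$ and $P$, with value $\varphi(E_\theta(U))$.*

*Proof.* For each $\alpha$ with $\theta_\alpha\ne0$, take the examples $(e_\alpha/\theta_\alpha,+1)$ and $(-e_\alpha/\theta_\alpha,-1)$. At a nearby point $(U',Z',b')$, put $\rho_\alpha=\theta_\alpha(U',Z')/\theta_\alpha$ and $S=\sum_\alpha[1-\rho_\alpha]_+$.

The loss there is at least $2CS$. Since $\rho^2\ge1-2[1-\rho]_+$, there is a constant $K$, independent of $C$, with
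$$R(U',Z')\ge E_\theta(U')-KS\ge E_\theta(U)-KS .$$
So the point locally minimizes $L+\varphi(R)$ when $C$ is large.

Stationarity of $E_\theta(sU)$ at $s=1$ gives $\|U\|=\|Z(U,\theta)\|$. Every nearby point can thus be rescaled to a nearby point with equal norms, where $P=L+R^2/2$. This proves the claim for $P$. ∎

For (a) and (b) we use the following *penalty argument*. Let $E_0$ have set of global minimizers $\mathcal M$, and let $\mathcal O\subset\mathcal M$ be compact. Suppose that $E_0$ and $F$ are continuous near $\mathcal O$, that $F$ is constant on $\mathcal O$, and that $F$ is strictly larger at the other points of $\mathcal M$ near $\mathcal O$. Minimize $E_0+\varepsilon F$ over a small compact neighborhood of $\mathcal O$. As $\varepsilon\downarrow0$, every limit point of the minimizers lies in $\mathcal M$ and has $F\le F(\mathcal O)$, so it lies in $\mathcal O$. For small $\varepsilon$ the minimizers are therefore interior, and they are local minimizers.

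In both applications the gates are nonnegative. Moreover, some gate with $\theta_\alpha\ne0$ joins two nonzero rows that have different directions on $\mathcal O$. Replacing the rows by their lengths then strictly lowers the energy, so the local minimizers found are not global.

### 4.1 Rows and Columns with at Most Four Channels

For $r=1$, let $\theta$ be the $2\times2$ matrix of ones. The point $w=(2^{1/4},-2^{1/4},0,0)$ is critical for $E_\theta$, which is convex near it. Its energy is $2\sqrt2$, whereas $w=2^{-1/2}(1,1,1,1)$ has energy $2$.

For $2\le r\le4$, let $m=n=r+1$ and write $v_j=u_{m+j}$. Take $\theta_{ii}^2=8$, and $\theta_{ij}^2=2\varepsilon$ for $i\ne j$. Then $2E_\theta=E_0+\varepsilon F$, where
$$E_0=\sum_i\Big(\|u_i\|^2+\|v_i\|^2+\frac8{\|u_i+v_i\|^2}\Big),\qquad F=\sum_{i\ne j}\frac2{\|u_i+v_j\|^2}.$$
The set $\mathcal M$ consists of the configurations with $u_i=v_i$ of unit length. On it, $F=\sum_{i\ne j}(1+\langle u_i,u_j\rangle)^{-1}$. Let $\mathcal O$ be the set of regular simplices. (Criscitiello et al. (2024) note that a tetrahedron can be a spurious optimum for another potential.)

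Near $\mathcal O$ in $\mathcal M$, write $\langle u_i,u_j\rangle=-1/r+\Delta_{ij}$ for $i\ne j$, with $\Delta_{ii}=0$. Put $\gamma=(r-1)/r$, $s=\sum_iu_i$ and $h_i=\sum_j\Delta_{ij}$. Then $h_i=\langle u_i,s\rangle$ and $\sum_ih_i=\|s\|^2$. Expanding $F$ gives
$$\gamma^3\big(F-F(\mathcal O)\big)=\|\Delta\|^2-\gamma\|s\|^2+O(\|\Delta\|^3).\tag{10}$$
On $\mathcal O$ we have $\sum_iu_iu_i^\top=\frac{r+1}rI$. Hence $\|h\|^2=(\frac{r+1}r+o(1))\|s\|^2$. Also
$$\|h\|^2=\frac12\sum_{i\ne j}\Delta_{ij}(h_i+h_j)\le\frac12\|\Delta\|\sqrt{2(r-1)\|h\|^2+2\|s\|^4},$$
so $\|h\|^2\le(\frac{r-1}2+o(1))\|\Delta\|^2$. It follows that
$$\gamma\|s\|^2\le\Big(\frac{(r-1)^2}{2(r+1)}+o(1)\Big)\|\Delta\|^2 .$$
The coefficient is at most $9/10$ for $2\le r\le4$, so (10) is positive for small $\Delta\ne0$. The penalty argument and Lemma 4 prove (a).

### 4.2 A Nonnegative Multi-distance with Five Channels

Let $r=5$, and index ten rows by $\pm1,\dots,\pm5$. For a small fixed $\tau>0$, put
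$$E_0=\sum_i\big(\|u_i\|^2+\|u_i\|^{-2}\big),\qquad F=F_1+F_2,$$
$$F_1=\sum_{\{i,j\}:\,|i|\ne|j|}\frac2{\|u_i+u_j\|^2},\qquad F_2=\frac{\tau^4}4\sum_i\Big\|\tau u_i+\sum_{j:\,|j|\ne|i|}u_j\Big\|^{-2}.$$
Then $E_0+\varepsilon F=2E_\theta$ for a suitable $\theta$ and a family of nonnegative gates. The set $\mathcal M$ is the product of ten unit spheres. Let $\mathcal O$ be the orbit of the configuration $u_{\pm i}=\pm e_i$ under the orthogonal group.

For $1\le i\le5$, move $u_{\pm i}$ along a great circle with velocity $\xi_i\pm\zeta_i$, where $\xi_i,\zeta_i\perp e_i$. Put $s=\sum_i\xi_i$ and $\Lambda=\|s\|^2-\sum_i\|\xi_i\|^2$.

Each term of $F_1$ is $(1+c)^{-1}=1-c+c^2+O(c^3)$, where $c$ is the inner product of the pair. The sum of these inner products is
$$\sum_{1\le i<j\le5}\langle u_i+u_{-i},u_j+u_{-j}\rangle=2t^2\Lambda+O(t^3).$$
For signs $a,a'\in\{\pm1\}$, the derivative of $\langle u_{ai},u_{a'j}\rangle$ is $a'\xi_{ij}+a\xi_{ji}+aa'(\zeta_{ij}+\zeta_{ji})$. So $F_1$ has no linear term, and its $t^2$ coefficient is
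$$-2\Lambda+4\sum_i\|\xi_i\|^2+4\sum_{i<j}(\zeta_{ij}+\zeta_{ji})^2 .$$

In $F_2$, the vector with index $\pm i$ starts at $\pm\tau e_i$. Its velocity is $2(s-\xi_i)+O(\tau)$, and the $i$-th coordinate of this velocity is exactly $2s_i$. The linear terms for $+i$ and $-i$ cancel. The $t^2$ coefficient of $F_2$ is
$$2\sum_{i=1}^5\big(4s_i^2-\|s-\xi_i\|^2\big)+O(\tau)=2\Lambda+O(\tau),$$
uniformly over bounded velocities.

The $t^2$ coefficient of $F$ is thus
$$4\sum_i\|\xi_i\|^2+4\sum_{i<j}(\zeta_{ij}+\zeta_{ji})^2+O(\tau).$$
The tangent space of $\mathcal O$ consists of the velocities with $\xi=0$ and $\zeta$ antisymmetric. For small $\tau$, the form is positive definite on the complement where $\zeta$ is symmetric. By rotation invariance, $F$ is strictly larger on $\mathcal M\setminus\mathcal O$ near $\mathcal O$. The penalty argument and Lemma 4 prove (b).

### 4.3 Sharpness of the Approximation Factor

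Let $p=r+1$, and let $\mathcal T\subset\mathbb R^r$ consist of the unit vectors $\pm e_i$ and $(\pm e_i\pm e_j)/\sqrt2$ for $i<j$. Write $\operatorname{avg}$ for the mean over $s\in\mathcal T$, so that $\operatorname{avg}ss^\top=I/r$. For $\beta>0$ take
$$a_s=(s,\beta),\qquad\theta_s^2=\frac r{|\mathcal T|},\qquad U=\begin{pmatrix}I_r\\0\end{pmatrix}.$$
Then $\eta_s(U)=1$ and $E_\theta(U)=r$. Also $Q=\operatorname{diag}(I_r,r\beta^2)$, so $QU=U$.

By polar decomposition, every matrix near $U$ can be rotated to a nearby matrix with a symmetric top block. It therefore suffices to test directions $V$ with symmetric top block $S$ and last row $h$. Since $\mathcal T=-\mathcal T$, formula (7) gives
$$\begin{aligned}H(V)&=(1-r\beta^2)\|h\|^2+4r\operatorname{avg}\big(s^\top Ss+\beta\langle h,s\rangle\big)^2\\&=\big(1-(r-4)\beta^2\big)\|h\|^2+4r\operatorname{avg}(s^\top Ss)^2 .\end{aligned}$$
This is positive definite when $(r-4)\beta^2<1$. In that case $U$ is a local minimizer of $E_\theta$.

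A single channel $w=te_{r+1}$ has energy $\frac12(t^2+r/(\beta^2t^2))$, whose minimum is $\sqrt r/\beta$. Hence
$$E_\theta(U)\ge\beta\sqrt r\;\Omega(\theta).$$
For $r\ge5$, the factor $\beta\sqrt r$ can be any positive number below $\kappa_r$. For $r\le4$, every $\beta$ is allowed. In the latter case, apply an orthogonal change of the coordinates of $w$ that sends $e_{r+1}$ to $(1,\dots,1)/\sqrt{r+1}$. All gates become positive once $\beta>\sqrt{r+1}$. Lemma 4 now proves (c), and Theorem 4 follows. ∎

## 5 Concluding Remarks

For the MDSMM with weight decay, five is the least number of channels that makes every local minimizer global for every sample and convex loss. The corresponding number for nonnegative multi-distances is six. For commutative multi-distances, the exact worst-case factor is $\sqrt{r/(r-4)}$ when $r\ge5$.

Several questions remain. Theorem 3 needs a smooth loss and gives no rate. For the hinge loss, a point that is optimal in each block need not be a local minimizer, and we make no claim about Table 1 in that case. We do not know whether the factor $\kappa_r$ is attained by convolutional networks on images. We have also not determined the worst ratio for rows and columns when $r\le4$, or for nonnegative multi-distances when $r=5$.

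## Appendix

### A Proof of Theorem 1

We first prove an inequality for a single matrix $A_\alpha$. We then deduce Lemma 2, and finally Theorem 1.

Let $\mathcal I=\{i:u_i\ne0\}$ and $\ell_i=\|u_i\|$. For $i,j\in\mathcal I$, put $\nu_i=u_i/\ell_i$ and $c_{ij}=\langle\nu_i,\nu_j\rangle$. For $g\in\mathbb R^r$, let $V^g$ have rows
$$\ell_i\big(g-\langle g,\nu_i\rangle\nu_i\big)\quad(i\in\mathcal I),$$
and zero rows elsewhere. Up to the factors $\ell_i$, these are the test directions used for synchronization on spheres.

Let $A\succeq0$ have nonnegative entries, and put $\pi_{ij}=A_{ij}\ell_i\ell_j$. With all sums over $i,j\in\mathcal I$, define
$$\eta=\sum\pi_{ij}c_{ij},\quad\delta=\sum\pi_{ij}(1-c_{ij}),\quad\sigma=\sum\pi_{ij}(1-c_{ij})^2,\quad f=\sum\pi_{ij}(1-c_{ij})\nu_i .$$
Then $\eta=\langle U,AU\rangle$. The symmetry of $\pi$ gives
$$\langle U,AV^g\rangle=\langle f,g\rangle .\tag{11}$$
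Since $\operatorname{tr}[(I-\nu_i\nu_i^\top)(I-\nu_j\nu_j^\top)]=r-2+c_{ij}^2$, we also have
$$(r-1)\eta-\sum_{k=1}^r\langle V^{e_k},AV^{e_k}\rangle=-\sum\pi_{ij}(1-c_{ij})(r-2-c_{ij})=-(r-3)\delta-\sigma .\tag{12}$$

**Lemma 5.** *If $\eta>0$ and $\delta>0$, then $4\|f\|^2/\eta<3\delta+\sigma$. If in addition $A$ is of the pairwise form, then $4\|f\|^2/\eta<2\delta+\sigma$.*

*Proof.* We may assume $f\ne0$. Rescale $A$ so that $\sum\pi_{ij}=1$. Then $\eta=1-\delta$, and $\sigma\ge\delta^2$ by Jensen's inequality. Put $g=f/\|f\|$, $t_i=\langle g,\nu_i\rangle$ and $\tau=\sum\pi_{ij}t_i^2$. Applying the Cauchy–Schwarz inequality to $\|f\|=\sum\pi_{ij}(1-c_{ij})t_i$ gives
$$\|f\|^2/\sigma\le\tau.\tag{13}$$

Next put $\lambda=\|f\|/\delta$ and $Y=V^g+\lambda U$. By (11), $\langle U,AY\rangle=\|f\|+\lambda\eta=\lambda$. Row $i$ of $Y$ has length $\ell_i\rho_i$, where $\rho_i^2=1-t_i^2+\lambda^2$. Since the entries of $A$ are nonnegative,
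$$\langle Y,AY\rangle\le\sum\pi_{ij}\rho_i\rho_j\le\sum\pi_{ij}\rho_i^2=1-\tau+\lambda^2 .$$
Since $A\succeq0$, the Cauchy–Schwarz inequality gives $\lambda^2\le\eta(1-\tau+\lambda^2)$. Equivalently,
$$\|f\|^2/(\delta\eta)\le1-\tau.\tag{14}$$
Adding (13) and (14), we get $\|f\|^2/\eta\le\delta\sigma/(\sigma+\delta\eta)$. The first claim now follows from
$$(3\delta+\sigma)(\sigma+\delta\eta)-4\delta\sigma=\sigma(\sigma-\delta^2)+3\delta^2\eta>0 .$$

In the pairwise case, the arithmetic–geometric mean inequality, applied to each summand $aa^\top$, gives $\sum_i\pi_{ii}\ge\sum_{i\ne j}\pi_{ij}$. Hence $\eta\ge\sum_{i\ne j}\pi_{ij}(1+c_{ij})$. Moreover,
$$f=\tfrac12\sum_{i\ne j}\pi_{ij}(1-c_{ij})(\nu_i+\nu_j),\qquad\|\nu_i+\nu_j\|^2=2(1+c_{ij}).$$
Pairs with $c_{ij}=-1$ contribute nothing to $f$. The Cauchy–Schwarz inequality therefore gives
$$4\|f\|^2/\eta\le\sum_{c_{ij}>-1}2\pi_{ij}(1-c_{ij})^2 .$$
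Compare this termwise with $2\delta+\sigma=\sum\pi_{ij}(1-c_{ij})(3-c_{ij})$. Each term with $\pi_{ij}>0$ and $c_{ij}<1$ is strictly larger in the latter sum. Such a term exists because $\delta>0$. ∎

*Proof of Lemma 2.* Attach the index $\alpha$ to the quantities above when $A=A_\alpha$. From $QU=U$ we obtain
$$\sum_k\|V^{e_k}\|^2=(r-1)\|U\|^2=(r-1)\sum_\alpha\omega_\alpha\eta_\alpha .$$
Equations (7), (11) and (12) then give
$$0\le\sum_{k=1}^rH(V^{e_k})=\sum_\alpha\omega_\alpha\Big[\frac{4\|f_\alpha\|^2}{\eta_\alpha}-(r-3)\delta_\alpha-\sigma_\alpha\Big],$$
where the fraction is omitted if $\eta_\alpha=0$. A bracket is zero when $\delta_\alpha=0$. It is negative when $\delta_\alpha>0$, by Lemma 5 and the assumption on $r$. So $\omega_\alpha>0$ forces $\delta_\alpha=0$ and $f_\alpha=0$. In particular, $\nu_i=\nu_j$ whenever $i,j\in\mathcal I$ and $Q_{ij}>0$.

It also follows that $H(V^{e_k})=0$ for every $k$. Thus $V^{e_k}$ lies in the kernel of the positive semidefinite form $H$. Since $\omega_\alpha\langle U,A_\alpha V^{e_k}\rangle=0$ for all $\alpha$, this means $QV^{e_k}=V^{e_k}$. For $i\notin\mathcal I$, take entry $(i,k)$ of this equation and sum over $k$. The result is
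$$(r-1)\sum_jQ_{ij}\ell_j=0.$$
Hence $Q_{ij}=0$ for $i\notin\mathcal I$ and $j\in\mathcal I$, which completes the first claim.

The matrix $Q$ is now block diagonal with respect to $\mathcal I$ and its complement. On $\mathcal I$, the equation $QU=U$ and the alignment give $Q\ell=\ell$. So for $v$ supported on $\mathcal I$,
$$v^\top Qv\le\frac12\sum_{i,j}Q_{ij}\Big(v_i^2\frac{\ell_j}{\ell_i}+v_j^2\frac{\ell_i}{\ell_j}\Big)=\|v\|^2 .$$
Every $A_\alpha$ with $\omega_\alpha>0$ is block diagonal too, because all entries are nonnegative. For $v$ supported off $\mathcal I$, the last sum in (7) therefore vanishes at $V=ve_1^\top$. Then $H(V)\ge0$ gives $v^\top Qv\le\|v\|^2$. Hence $Q\preceq I$. ∎

*Proof of Theorem 1.* Let $(U,Z,b)$ be a local minimizer of $L+\varphi(R)$, with coefficient vector $\theta$. By Lemma 1(a) and (8), Lemma 2 applies with $\omega_\alpha=\theta_\alpha^2/\eta_\alpha(U)^2$. Call the connected components of the graph $\{Q_{ij}>0\}$ on $\mathcal I$ *clusters*. The rows in a cluster share one direction. If $\theta_\alpha\ne0$, each positive entry of $A_\alpha$ joins two rows of the same cluster or two zero rows.

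*Removing cancellations.* Change the directions of the clusters slightly and independently, keeping all row lengths, and call the result $U'$. This changes neither the norm nor any $\eta_\alpha$ with $\theta_\alpha\ne0$. The point $(U',Z(U',\theta),b)$ is close to $(U,Z,b)$ and has the same value, so it is again a local minimizer.

Suppose $\ell^\top A_\alpha\ell>0$. Then $\eta_\alpha(U')$ is a real analytic function of the cluster directions on a connected product of spheres, and it is positive when all directions agree. It is therefore positive on a dense open set. Replacing $U$ by a suitable $U'$, we may assume that $\eta_\alpha(U)=0$ only if $\ell^\top A_\alpha\ell=0$. In that case $(A_\alpha)_{ii}=0$ for all $i\in\mathcal I$. Since $A_\alpha\succeq0$, the matrix $A_\alpha$ is then supported on the zero rows.

*Moving toward a competitor.* Assign the direction $\nu_i=e_1$ to every zero row. We have shown that
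$$\text{if }\theta_\alpha\ne0\text{ or }\eta_\alpha(U)=0,\ \text{ then }(A_\alpha)_{ij}>0\text{ implies }\nu_i=\nu_j.\tag{15}$$
Let $M$ attain (5) for a given $\theta'$. Let $U_t$ have rows $\ell_i(t)\nu_i$, where
$$\ell_i(t)=\sqrt{(1-t)\ell_i^2+tM_{ii}} .$$
Then $U_t\to U$, and $\|U_t\|^2=(1-t)\|U\|^2+t\operatorname{tr}M$. By the Cauchy–Schwarz inequality,
$$\ell_i(t)\ell_j(t)\ge(1-t)\ell_i\ell_j+t\sqrt{M_{ii}M_{jj}}\ge(1-t)\ell_i\ell_j+tM_{ij}.$$
For the coordinates covered by (15), it follows that
$$\eta_\alpha(U_t)\ge(1-t)\eta_\alpha(U)+t\langle A_\alpha,M\rangle .\tag{16}$$
For these coordinates, the convexity of $s^2/t$ gives
$$\frac{\theta_{t,\alpha}^2}{\eta_\alpha(U_t)}\le(1-t)\frac{\theta_\alpha^2}{\eta_\alpha(U)}+t\frac{\theta_\alpha'^2}{\langle A_\alpha,M\rangle}.$$
Every other coordinate has $\theta_\alpha=0$ and $\eta_\alpha(U)>0$, so its term is $O(t^2)$. Summing, we obtain
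$$E_{\theta_t}(U_t)\le(1-t)E_\theta(U)+t\,\Omega(\theta')+O(t^2).$$

Finally, let $\theta'_\alpha\ne0$, so that $\langle A_\alpha,M\rangle>0$. Then $\eta_\alpha(U_t)/t^2\to\infty$, by (16) if $\eta_\alpha(U)=0$ and by continuity otherwise. Lemma 1(b) with $\kappa=1$ completes the proof. ∎

## References

Attouch H, Bolte J, Svaiter BF (2013) Convergence of descent methods for semi-algebraic and tame problems. Math Program 137:91–129

Bach F, Mairal J, Ponce J (2008) Convex sparse matrix factorizations. arXiv:0812.1869

Boumal N, Voroninski V, Bandeira AS (2020) Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. Comm Pure Appl Math 73:581–608

Burer S, Monteiro RDC (2003) A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math Program 95:329–357

Casella G, Hwang JT (1982) Limit expressions for the risk of James–Stein estimators. Canad J Statist 10:305–309

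Criscitiello C, Rebjock Q, McRae AD, Boumal N (2024) Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273

Haeffele BD, Vidal R (2017) Global optimality in neural network training. In: CVPR

Jagadeesan M, Razenshteyn I, Gunasekar S (2022) Inductive bias of multi-channel linear convolutional networks with bounded weight norm. In: COLT. arXiv:2102.12238

Lee JD, Panageas I, Piliouras G, Simchowitz M, Jordan MI, Recht B (2019) First-order methods almost always avoid strict saddle points. Math Program 176:311–337

Li Q, Zhu Z, Tang G (2019) Alternating minimizations converge to second-order optimal solutions. In: ICML

Luo L, Xie Y, Zhang Z, Li WJ (2015) Support matrix machines. In: ICML

Luo ZQ, Sidiropoulos ND, Tseng P, Zhang S (2007) Approximation bounds for quadratic optimization with homogeneous quadratic constraints. SIAM J Optim 18:1–28

Markdahl J, Thunberg J, Gonçalves J (2018) Almost global consensus on the $n$-sphere. IEEE Trans Automat Control 63:1664–1675

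McRae AD (2025) Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636

McRae AD, Boumal N (2024) Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. SIAM J Optim 34. arXiv:2307.02941

McRae AD, Zhang RY (2026) Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381

Mei S, Misiakiewicz T, Montanari A, Oliveira RI (2017) Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In: COLT

Micchelli CA, Morales JM, Pontil M (2013) Regularizers for structured sparsity. Adv Comput Math 38:455–489

O'Carroll L, Srinivas V, Vijayaraghavan A (2022) The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound. In: NeurIPS

Wolf L, Jhuang H, Hazan T (2007) Modeling appearances with low-rank SVM. In: CVPR

Ye Y, Han D (2018) Multi-distance support matrix machines. arXiv:1807.00451
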